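# No Complexity Dichotomy for Why-Provenance of Linear Monadic Datalog, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

The why-provenance of a Datalog query answer consists of the sets of facts found at the leaves of its proof trees. Recognizing one such explanation, and computing $k$ maximally diverse ones, are both NP-hard for some fixed queries. We show that, unless P = NP, neither task has a dichotomy into tractable and NP-hard queries. Throughout, $k$ is at most the number of database facts.

First, every nontrivial problem in NP is polynomial-time equivalent to each of the two tasks for a suitable linear query, under both arbitrary and unambiguous proof trees. Second, under arbitrary proof trees, classification already fails for linear *monadic* queries. If P ≠ NP, then some such query is neither tractable nor NP-hard, and neither the tractable nor the NP-hard queries are recursively enumerable. For recognition, two-way regular path queries with node tests suffice, and one of them has complexity $n^{\Theta(\log n)}$ under the Exponential Time Hypothesis. In contrast, we prove a decidable dichotomy for computing two maximally diverse explanations of a chain query under arbitrary proof trees.

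## 1 Introduction

Datalog is the basic language for recursive database queries [1], and why-provenance is a standard way of explaining their answers [6]. An explanation is the set of database facts used by some proof tree of the answer. Calautti, Livshits, Pieris and Schneider showed that recognizing an explanation is in NP for every fixed query, NP-complete for some linear query, and in $\mathrm{AC}^0$ for non-recursive queries [7]. They went on to compute explanations with SAT solvers [8]. Recently, Calautti, Milani and Pieris asked for a small set of explanations that maximizes the sum of pairwise symmetric differences [9]. They exhibited a fixed query for which this is NP-hard, and turned to integer programming.

These lower bounds concern particular queries. They leave open which queries need a solver at all. The hoped-for answer is a dichotomy: an effective criterion that declares each query tractable or NP-hard. We begin by asking what such a criterion would have to classify.

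***Question 1.** Which data complexities can why-provenance and diverse why-provenance have?*

We show that every complexity in NP occurs. Each nontrivial problem in NP is polynomial-time equivalent to recognizing explanations for some linear query, and to computing $k\le|D|$ diverse explanations over a database $D$ for another (Theorem 4.1). This holds for both arbitrary and unambiguous proof trees.

That proof uses intensional predicates of large arity to simulate a machine. Monadic Datalog lacks this ability, and its containment and boundedness problems are decidable [10]. For regular path queries, complete classifications are known for evaluation over simple paths [3] and trails [17]. Resilience under bag semantics has a dichotomy even for two-way regular path queries [5] (see also [2]). This leads to our main question.

***Question 2.** Can why-provenance be classified for linear monadic queries?*

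Unless P = NP, it cannot, under arbitrary proof trees. There is a two-way regular path query with node tests whose recognition problem is NP-intermediate, and tractability is undecidable for such queries (Theorem 5.1). The same holds for diverse why-provenance of linear monadic queries. For unambiguous proof trees, we obtain these conclusions with intensional arity three (Corollary 5.2).

The main obstacle is that explanations are closed under identifying constants. Suppose that we encode a computation as a grid, and an adversary damages the grid by splitting nodes. The query cannot simply accept all damaged inputs, since it would then accept the intact ones too. We therefore give *each Boolean variable its own copy of the computation*, in such a way that a tear in the copy fixes the value of the variable. A second mechanism ensures that the intact copies interact only in groups whose size is linear in the space used by the computation. A machine of our choice thus controls the amount of nondeterminism in every database.

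***Question 3.** Does any natural recursive fragment admit a dichotomy?*

Chain queries do, for $k=2$ and arbitrary proof trees. Diverse why-provenance is then tractable if the language of the query is finite, and NP-hard otherwise (Theorem 6.1). In particular, it is NP-hard for transitive closure, one of the benchmarks of [9].

Several of our tools come from earlier work. Enforcing clauses by requiring that all facts be used goes back to [7]. Refuting a dichotomy by capturing NP is the method of Feder and Vardi [11], which Kun and Nešetřil recently applied to ordering problems [15]. Accepting an input once it is shown to be a malformed grid is familiar from locally checkable labelings [4]. Our diagonalization follows Ladner [16] and Schöning [19].

**Roadmap.** Section 2 fixes notation. Section 3 defines the two problems and reduces their study to recognition under arbitrary proof trees. Sections 4, 5 and 6 answer the three questions, and Section 7 concludes. The proofs are in the appendix.

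## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$. A *database* is a finite set of facts, and we also call its constants *nodes*.

**Datalog Queries.** A *program* is a finite set of constant-free rules $\alpha_0\leftarrow\alpha_1,\dots,\alpha_n$, where $n\ge1$ and every head variable occurs in the body. Predicates may be nullary. Each is either *extensional* or *intensional*. Databases use only the former, and rule heads only the latter. A *query* is a program with an intensional answer predicate, and it is *Boolean* if that predicate is nullary. It is *linear* if each body has at most one intensional atom, and *monadic* if all intensional predicates have arity at most one.

**Proof Trees.** A *proof tree* over $D$ is a finite tree labeled with facts, whose leaves carry facts of $D$, and in which each inner node and its children form an instance of a rule. Its *support* is the set of its leaf labels. It is *unambiguous* if nodes with equal labels have isomorphic subtrees.

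**Path Queries.** Consider a schema of unary and binary predicates. A *step* from node $a$ to node $b$ has label $e$ and uses the fact $e(a,b)$, or has label $e^-$ and uses $e(b,a)$, or has label $[U]$ and uses $U(a)$, in which case $a=b$. An *$L$-walk* is a sequence of consecutive steps whose labels spell a word of $L$. The language $L^-$ is obtained by reversing all words and exchanging $e$ with $e^-$.

The *path query* $Q_L$ of a regular language $L$ is defined from an automaton for $L$ without $\varepsilon$-transitions. A transition from $q$ to $q'$ on $e$ gives the rule $P_{q'}(y)\leftarrow P_q(x),e(x,y)$, and similarly for $e^-$ and $[U]$. If $q$ is initial, we also include the rule without $P_q(x)$. Each final state $q$ gives $\mathit{Ans}\leftarrow P_q(x)$. This query is Boolean, linear and monadic. The supports of its proof trees are exactly the sets of facts used by nonempty $L$-walks.

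**Complexity.** All reductions run in polynomial time, and NP-hardness refers to Turing reductions. A language is *nontrivial* if it and its complement are nonempty. The Exponential Time Hypothesis (ETH) implies that 3SAT with $m$ variables has no $2^{o(m)}$-time algorithm [14].

## 3 Why-Provenance and Diverse Why-Provenance

Let $\mathsf{why}_{\mathsf{ALL}}(\bar t,D,Q)$ be the family of supports of proof trees of the answer $\bar t$. Let $\mathsf{why}_{\mathsf{UN}}(\bar t,D,Q)$ be the family obtained from unambiguous proof trees. Their members are called *explanations*. We omit $\bar t$ for Boolean queries.

Whether $D'\subseteq D$ is an explanation does not depend on $D\setminus D'$. For Boolean $Q$ and $\star\in\{\mathsf{ALL},\mathsf{UN}\}$, the recognition problem of [7] can therefore be stated as follows.

> **PROBLEM:** $\star\text{-}\mathsf{Why}[Q]$
>
> **INPUT:** A database $D$.
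>
> **QUESTION:** Is $D\in\mathsf{why}_\star(D,Q)$?

If the answer is yes for $\star=\mathsf{ALL}$, we say that $Q$ *covers* $D$. A language $L$ covers $D$ if $Q_L$ does.

The second problem is that of [9]. We add the restriction $k\le|D|$, as the aim is a small set of explanations.

> **PROBLEM:** $\star\text{-}\mathsf{Diverse}[Q]$
>
> **INPUT:** A database $D$, a tuple $\bar t$, and an integer $1\le k\le|D|$.
>
> **OUTPUT:** Distinct $D_1,\dots,D_k\in\mathsf{why}_\star(\bar t,D,Q)$ maximizing $\sum_{i<j}|D_i\mathbin{\triangle}D_j|$, or **fail** if there are fewer than $k$ explanations.

Two translations allow us to concentrate on $\mathsf{ALL}\text{-}\mathsf{Why}$. The first adds easily described explanations that reach the greatest conceivable diversity for $k\ge3$, but miss it by one for $k=2$. Only an explanation using all facts of the original schema can close this gap.

**Theorem 3.1.** *From a Boolean linear query $Q$ one can compute a Boolean linear query $Q'$ such that $\mathsf{ALL}\text{-}\mathsf{Diverse}[Q']$ and its restriction to $k=2$ are both Turing equivalent to $\mathsf{ALL}\text{-}\mathsf{Why}[Q]$. If $Q$ is monadic, then so is $Q'$. All added predicates are nullary.*

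The second lets a derivation remember the latest fact that it used for the first time.

**Theorem 3.2.** *From a Boolean linear query $Q$ one can compute a Boolean linear query $\hat Q$ such that, for every $D$,*
$$\mathsf{why}_{\mathsf{UN}}(D,\hat Q)=\mathsf{why}_{\mathsf{ALL}}(D,\hat Q)=\mathsf{why}_{\mathsf{ALL}}(D,Q).$$
*The intensional arity grows by at most the largest extensional arity.*

## 4 Linear Queries

**Theorem 4.1.** *For every nontrivial $A\in\mathrm{NP}$ there are Boolean linear queries $Q$ and $Q'$ such that, for each $\star\in\{\mathsf{ALL},\mathsf{UN}\}$:*

1. *$\star\text{-}\mathsf{Why}[Q]$ is many-one equivalent to $A$.*
2. *$\star\text{-}\mathsf{Diverse}[Q']$ and its restriction to $k=2$ are Turing equivalent to $A$.*

The query reads the database as a word, treating all nodes at the same distance from the start as one position. It then guesses an assignment for the Cook–Levin formula of the word. Since split nodes are regrouped into one position, they do no harm. This regrouping uses predicates of arity greater than one, so the monadic case needs another idea.

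## 5 Linear Monadic Queries

Our main result is the following.

**Theorem 5.1.**

1. *If $\mathrm P\ne\mathrm{NP}$, then there is a path query $Q$ such that $\mathsf{ALL}\text{-}\mathsf{Why}[Q]$ is neither in P nor NP-hard.*
2. *If $\mathrm P\ne\mathrm{NP}$, then the set of path queries $Q$ for which $\mathsf{ALL}\text{-}\mathsf{Why}[Q]$ is in P is not recursively enumerable. Neither is the set of those for which it is NP-hard.*
3. *There is a path query $Q$ such that $\mathsf{ALL}\text{-}\mathsf{Why}[Q]$ is decidable in time $n^{O(\log n)}$ but, under ETH, not in time $n^{o(\log n)}$.*

Path queries have extensional arity at most two. Theorems 3.1 and 3.2 thus give:

**Corollary 5.2.** *The three statements of Theorem 5.1, under the same assumptions, also hold for:*

- *$\mathsf{ALL}\text{-}\mathsf{Diverse}$ and linear monadic queries;*
- *$\mathsf{UN}\text{-}\mathsf{Why}$ and $\mathsf{UN}\text{-}\mathsf{Diverse}$, and linear queries of intensional arity at most three.*

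### 5.1 From Tile Sets to Path Queries

A *tile* has a color on each of its four sides, and $\#$ is a distinguished color. A *picture* over a finite tile set $\mathcal T$ is a nonempty rectangular array of tiles in which adjacent sides have equal colors and $\#$ occurs exactly on the outer boundary. Let $w_{\mathcal T}(n)$ be the largest width of a picture with at most $n$ cells, or $0$ if there is none.

Pictures can encode runs of a machine, with width equal to the space used. Theorem 5.1 follows from the next result by choosing the machine.

**Theorem 5.3.** *From a finite tile set $\mathcal T$ one can compute a path query $Q_{\mathcal T}$ such that:*

1. *$\mathsf{ALL}\text{-}\mathsf{Why}[Q_{\mathcal T}]$ is decidable in time $2^{O(w_{\mathcal T}(n))}n^{O(1)}$ on all inputs of length $n$.*
2. *Given a 3CNF formula $\varphi$ with $m$ variables and $\ell$ clauses, and a picture of width at least $3m$ and height greater than $\ell$, one can construct in polynomial time a database that $Q_{\mathcal T}$ covers iff $\varphi$ is satisfiable.*

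We define $Q_{\mathcal T}$ as the path query of $L_{\mathsf{main}}\cup L_{\mathsf{err}}$, and now describe these two languages.

### 5.2 The Main Language

**Types and Rows.** A *type* is a tuple $\tau=(\rho,t_1,t_2,t_3,f)$ with $\rho\subseteq\{0,1\}^3$, $t_i\in\mathcal T$ and $f\in\{0,1\}$. The tile $t_i$ lies on *track* $i$. The type is *flagged* if $f=1$, *first* if $t_1$ has west color $\#$, and *last* if $t_1$ has east color $\#$.

A type has six *ports*. For $i\in[3]$, the *lower* port $i$ has the south color of $t_i$, and the *upper* port $i+3$ has its north color. A port is *active* if its color is not $\#$.

**Definition 5.4 (Row).** A *row* is a nonempty sequence of types with a common relation $\rho$ such that:

1. On each track, consecutive tiles agree on their common side, and $\#$ occurs on west and east sides exactly at the two ends of the sequence.
2. On each track, either all or none of the north colors are $\#$, and likewise for the south colors.
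3. If the north colors of some track are $\#$, then some type in the sequence is flagged. ∎

**The Language.** The schema has binary predicates $e_1,\dots,e_7$ and unary predicates $M$, $V_0$, $V_1$, and $T_\tau$ for each type $\tau$. We call $M$-facts *marks*. For $\beta\in\{0,1\}^3$, let
$$B(\tau,\beta)=[M]\,[T_\tau]\;e_1\,o_1\;e_2\,o_2\cdots e_6\,o_6\;e_7 .$$
Here $o_p=\varepsilon$ if port $p$ is inactive. For active ports, $o_i=[V_{\beta_i}]$ and $o_{i+3}=[V_{1-\beta_i}]$, where $i\in[3]$.

Let $\mathit{Row}$ consist of the words $B(\tau_1,\beta)\cdots B(\tau_w,\beta)$ such that $\tau_1\cdots\tau_w$ is a row and $\beta$ belongs to its relation. This language is regular. We set
$$L_{\mathsf{main}}=\mathit{Row}^+\,[M].$$

A walk thus chooses one bit for each track of each row. Suppose that a lower and an upper port share a node carrying both $V_0$ and $V_1$. Then both facts are used iff the two bits are equal. If a node carries just one of these facts, then the bits at its ports are forced. This is how a tear fixes a variable.

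### 5.3 The Error Language

Let $Z$ be the set of all words without the letter $[M]$. We abbreviate
$$\pi_p=e_1\cdots e_p,\qquad \nu=e_1\cdots e_7,\qquad \lambda_i=\pi_i\,\pi_{i+3}^-,\qquad \mu=\{\varepsilon,[M]\}.$$
Starting at a position, $\pi_p$ leads to its port $p$, and $\nu$ leads to the next position. The word $\lambda_i$ leads to the position below on track $i$. We write $[\mathit{flag}]$ and $[\mathit{notlast}]$ for the sets of letters $[T_\tau]$ with $\tau$ flagged and $\tau$ not last, respectively.

The set $F$ of *forbidden contacts* consists of the words $[T_\tau]\,\pi_p\pi_q^-\,[T_\sigma]$ with $1\le p<q\le6$, except those for which all of the following hold:

- $q=p+3$;
- port $p$ of $\tau$ and port $q$ of $\sigma$ are active and have the same color;
- $\tau$ and $\sigma$ agree on being first, and on being last.

Let $J$ be the union of the following languages, over $p\in[6]$ and $i\in[3]$.

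| Language | Intended property |
|---|---|
| $\varepsilon$ and $\pi_p\pi_p^-$ | Positions are distinct, as are their $p$-th ports. |
| $ZFZ$ | There is no forbidden contact. |
| $\nu^-\lambda_i$ | Vertical links lead to later positions. |
| $C_i=\nu^-\lambda_i^-[\mathit{notlast}]\,\nu\lambda_i$ and $C_i^-$ | Squares close. |
| $[\mathit{flag}]\big(\bigcup_{j\in[3]}(\lambda_j\cup\lambda_j^-)\big)^*[\mathit{flag}]$ | A column has at most one flag. |

Finally, let
$$L_{\mathsf{err}}=Z\,(\mu\nu)^*\,J\,(\nu\mu)^*.$$

Such a walk collects all facts other than marks for free. It then advances through the positions, jumps along $J$, and advances again. It omits the marks at both ends of the jump, so it can collect every mark only by jumping strictly backwards. Each violation of a listed property permits such a jump.

## 6 Chain Queries

A *chain query* has only rules of the form
$$P(x_0,x_n)\leftarrow R_1(x_0,x_1),\dots,R_n(x_{n-1},x_n)$$
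with distinct variables. Read as a context-free grammar, it defines a language $L$. Under arbitrary proof trees, the explanations of $(s,t)$ are the edge sets of directed $L$-walks from $s$ to $t$.

**Theorem 6.1.** *Let $Q$ be a chain query with language $L$. For $k=2$, the problem $\mathsf{ALL}\text{-}\mathsf{Diverse}[Q]$ is solvable in polynomial time if $L$ is finite, and is NP-hard otherwise.*

Finiteness of context-free languages is decidable, so this classification is effective.

## 7 Conclusion

Unless P = NP, why-provenance and diverse why-provenance have neither a dichotomy nor a decidable tractability criterion. This holds for linear monadic queries under arbitrary proof trees, and for linear queries of intensional arity three under unambiguous ones.

Our monadic construction uses backward steps, node tests and repeated visits. It leaves open the classification of recognition for one-way regular path queries without tests, and for monadic queries under unambiguous proof trees. Our constructions also rely on non-minimal explanations, so they do not address subset-minimal why-provenance.

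## A Proofs of Section 3

### A.1 Proof of Theorem 3.1

**The Query.** We add a nullary extensional predicate $\mathit{Start}$ and a set $\mathcal K$ of 120 nullary extensional predicates $K_{I,I'}$, called *keys*. Here $I$ ranges over the 2-subsets of $[4]$, and $I'$ over the 3-subsets of $[6]$. The eleven *patterns* are
$$A_a=\{K_{I,I'}\mid a\in I\}\ \ (a\in[4]),\qquad B_b=\{K_{I,I'}\mid b\in I'\}\ \ (b\in[6]),$$
and a set $C$ containing all keys but one. Any two patterns intersect, and none equals $\mathcal K$.

Let $\mathit{Ans}$ be the answer predicate of $Q$. The query $Q'$ has answer predicate $\mathit{Goal}$. Its rules are those of $Q$ and, for each pattern $P$ and extensional predicate $R$ of $Q$,
$$\mathit{Goal}\leftarrow\mathit{Start},\qquad \mathit{Goal}\leftarrow\mathit{Free},P,\qquad \mathit{Goal}\leftarrow\mathit{Ans},\mathit{Start},\mathcal K,$$
$$\mathit{Free}\leftarrow\mathit{Start},\qquad \mathit{Free}\leftarrow\mathit{Free},R(\bar x).$$

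Let $E$ be the part of $D$ over the schema of $Q$, and let $n=|E|$. If $\mathit{Start}\notin D$, there are no explanations. Otherwise, omitting the common fact $\mathit{Start}$, the explanations are:

- the *easy* ones, namely $\emptyset$ and all $P\cup X$ with $P\subseteq D$ a pattern and $X\subseteq E$;
- if $\mathcal K\subseteq D$, the sets $\mathcal K\cup W$ with $W\in\mathsf{why}_{\mathsf{ALL}}(E,Q)$.

**Pairs.** Suppose that $\mathcal K\subseteq D$. Two explanations have distance at most $n+120$, with equality iff they are complementary in $\mathcal K\cup E$. Their keys are complementary only if one explanation is $\emptyset$ and the other contains $\mathcal K$. Hence the optimum for $k=2$ is $n+120$ iff $Q$ covers $E$. This reduces $\mathsf{ALL}\text{-}\mathsf{Why}[Q]$ to the case $k=2$.

Conversely, one oracle call solves this case. If $Q$ covers $E$, return $\emptyset$ and $\mathcal K\cup E$. Otherwise return $\emptyset$ and $C\cup E$, which have distance $n+119$.

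**The Remaining Inputs.** We solve all other inputs in polynomial time. The case $k=1$ is trivial. If $k>2^n$, then $2^n<n+121$, so $|D|$ is bounded by a constant. Assume therefore that $2\le k\le2^n$.

As in Plotkin's bound [18], the diversity of $k$ sets equals $\sum_f c_f(k-c_f)$, where $c_f$ is the number of sets containing the fact $f$. A summand is largest when $c_f\in\{\lfloor k/2\rfloor,\lceil k/2\rceil\}$. We then call $f$ *balanced*.

Choose $k$ distinct subsets of $E$ consisting of complementary pairs, among them $\{\emptyset,E\}$, and at most one further set. They balance every fact of $E$. Next, try all multisets of $k$ key sets, each a pattern contained in $D$ or, at most once, the empty set. There are polynomially many. Pick one that maximizes the contribution of the keys. Match its members with the chosen subsets, giving $\emptyset\subseteq E$ to the empty key set if it occurs.

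This yields $k$ distinct easy explanations. They maximize both contributions, so they are optimal among the easy explanations. If no multiset exists, then $\emptyset$ is the only explanation and we fail.

If a key is missing, all explanations are easy, and we are done. Otherwise $k\ge3$, so $k$ or $k+1$ equals $4a+6b$ for some integers $a,b\ge0$. Take $a$ copies of $A_1,\dots,A_4$ and $b$ copies of $B_1,\dots,B_6$, and delete one set if $k$ is odd. This balances every key. The computed solution therefore balances every fact other than $\mathit{Start}$, and is optimal. ∎

### A.2 Proof of Theorem 3.2

For each intensional $P$ and extensional $R$, introduce a predicate $P^R(\bar x,\bar z)$, read as $P(\bar x)$ with the *tag* $R(\bar z)$. Replace each rule by all its tagged versions. In such a version the intensional body atom, if any, has a tag with fresh variables. The head either inherits this tag or takes one of the extensional body atoms as its tag. A new answer predicate follows from each tagged version of the old one.

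Erasing tags and the new root turns a proof tree of $\hat Q$ into one of $Q$ with the same support. It remains to find an unambiguous proof tree of $\hat Q$ for each explanation $W$ of $Q$.

By linearity, a proof tree of $Q$ is a sequence of rule applications. Take a shortest one with support $W$. Call an application *fresh* if it uses an extensional fact not used before; the first application is fresh. At each fresh application, take a newly used fact as the tag. At every other application, inherit the tag.

Suppose that applications $s<s'$ derive the same tagged fact. Different fresh applications choose different tags, so none of $s+1,\dots,s'$ is fresh. Deleting them gives a shorter proof tree with support $W$, a contradiction. Thus all inner nodes have different labels, and the tagged tree is unambiguous. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

By Theorems 3.1 and 3.2, it suffices to find a Boolean linear $Q$ such that $\mathsf{ALL}\text{-}\mathsf{Why}[Q]$ is many-one equivalent to $A$.

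The Cook–Levin theorem gives a logspace map $z\mapsto\varphi_z$ from binary words to CNF formulas, with $\varphi_z$ satisfiable iff $z\in A$. By padding, we may assume that $\varphi_z$ has exactly $N=(|z|+2)^c$ variables and $N$ clauses, for a constant $c$. Let $u_z$ be the word of length $N$ consisting of $z$, blanks, and a final end marker.

Two properties are decidable in logarithmic space: whether a word has the form $u_z$, and, given positions $i,j$ of $u_z$, whether setting variable $i$ to the bit $b$ satisfies clause $j$. Every logspace property of words is decided by a two-way multihead finite automaton [13]. The positions $i,j$ are supplied by stationary heads.

**Levels.** The schema has a binary predicate $\mathit{Next}$, unary predicates $\mathit{First}$ and $M$, and a unary predicate for each letter. Level 1 consists of the $\mathit{First}$-nodes, and level $j+1$ of the $\mathit{Next}$-successors of level $j$. A *conflict* is a node on two different levels, or a level carrying two different letters.

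A database without conflicts *spells* $u$ if its levels $1,\dots,|u|$ carry the letters of $u$, and the end marker occurs in $u$ exactly at the last position. It spells at most one word.

**Programs as Automata.** Consider a nondeterministic automaton with finitely many heads placed on nodes. A transition may test extensional facts, test that heads coincide, and move heads to nodes occurring in the tested facts or held by other heads. This is a linear program with one predicate per state. The support of a run is the set of facts it tests.

Such an automaton can find a conflict. It advances two heads in lockstep from $\mathit{First}$-nodes, and then either sees different letters or advances one head by at least one more step until they coincide.

In a database without conflicts, a head $h$ on some level can *hop* to any node of that level. Two auxiliary heads advance in lockstep from $\mathit{First}$-nodes until one meets $h$, and $h$ moves to the other. The operations of a multihead automaton on the spelled word are now simulated as follows.

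- To read, hop and test a letter. To recognize position 1, test $\mathit{First}$.
- To move right, hop and follow $\mathit{Next}$.
- To move left, or to verify that $h$ is not at position 1, advance an auxiliary head from a $\mathit{First}$-node to a predecessor of $h$.
- To verify that the position of $h$ equals, or precedes, that of $h'$, let a copy of $h$ hop and then reach $h'$ by zero, or at least one, $\mathit{Next}$-steps.

In each case exactly the correct outcome has a successful run, and no $M$-fact is used.

**The Query.** The automaton first tests an arbitrary collection of facts other than $M$-facts. It then takes one of three branches.

1. Find a conflict, test arbitrary $M$-facts, and accept.
2. Scan the word up to its end marker and accept. During the scan, test arbitrary $M$-facts on every level except one, chosen nondeterministically.
3. Scan the word up to its end marker and verify that it is some $u_z$. For $i=1,\dots,N$, choose a bit $b$, and test arbitrary $M$-facts on each level $j$ such that setting variable $i$ to $b$ satisfies clause $j$. Then accept.

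**Correctness.** A database with a conflict is covered by the first branch. Suppose that $D$ has no conflict. If it spells no word, or has an $M$-fact outside the levels of its word, then it is not covered. Otherwise, if one of these levels has no $M$-fact, the second branch covers $D$.

In the remaining case only the third branch can cover $D$. It does so iff $D$ spells some $u_z$ with $\varphi_z$ satisfiable. All these cases can be distinguished in polynomial time, which gives a many-one reduction to $A$.

For the converse reduction, map $z$ to a directed path spelling $u_z$, with an $M$-fact at every node. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 5.3

A database is *connected* if its binary facts form a connected undirected graph on its nodes.

**Lemma C.1.** *Whether $L_{\mathsf{err}}$ covers $D$ is decidable in polynomial time.*

*Proof.* We claim that a nonempty $D$ is covered iff it is connected and there are a $J$-walk, say from $u$ to $v$, and a division of the marked nodes into two sets $A,B$ such that:

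- any two distinct nodes in the same set are joined by a $\nu^+$-walk in at least one direction;
- every node of $A$ has a $\nu^+$-walk to $u$, and every node of $B$ has one from $v$.

Given a covering walk, let $A$ consist of the nodes whose marks are used in the part $(\mu\nu)^*$. The other marks are used in $(\nu\mu)^*$, since $Z$ and $J$ do not contain $[M]$. The conditions follow.

Conversely, by transitivity each set can be listed so that every node has a $\nu^+$-walk to the next one. This gives the parts before and after the $J$-walk. Since $D$ is connected, an initial $Z$-walk can use all other facts and end at any node.

There are polynomially many pairs $(u,v)$, and the existence of walks is decided by reachability in a product with an automaton. For each pair, finding $A,B$ is a 2SAT instance. ∎

**Layouts.** A *layout* consists of a sequence $\tau_1\cdots\tau_N$ that is a nonempty concatenation of rows, nodes $x_1,\dots,x_{N+1}$, and nodes $c_{j,p}$ for $j\in[N]$ and $p\in[6]$. The nodes need not be distinct. We say that port $p$ of position $j$ *sits on* $c_{j,p}$. The division into rows is unique, since rows begin exactly at the first types.

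A database is *built on* the layout if it consists of:

- the facts $M(x_j)$ for $j\in[N+1]$ and $T_{\tau_j}(x_j)$ for $j\in[N]$;
- for each $j\in[N]$, the edges $e_1,\dots,e_7$ along $x_j,c_{j,1},\dots,c_{j,6},x_{j+1}$;
- some $V_0$- and $V_1$-facts on the nodes $c_{j,p}$.

Every database covered by $L_{\mathsf{main}}$ is built on a layout. A layout is *simple* if the $x_j$ are distinct and, for each $p$, the $c_{j,p}$ are distinct. An *inversion* is a $J$-walk from $x_j$ to $x_i$ with $i<j$.

**Lemma C.2.** *Let $D$ be built on a layout. If there is an inversion, then $L_{\mathsf{err}}$ covers $D$. Otherwise the layout is simple and $L_{\mathsf{err}}$ does not cover $D$.*

*Proof.* Consider an inversion from $x_j$ to $x_i$. Use all facts other than marks by a $Z$-walk ending in $x_1$. Advance to $x_j$, using the marks of $x_1,\dots,x_{j-1}$. Jump to $x_i$, and advance using the marks of $x_{i+1},\dots,x_{N+1}$. Since $i<j$, every mark is used.

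Suppose that there is no inversion. The words $\varepsilon$ and $\pi_p\pi_p^-$ of $J$ show that the layout is simple. Hence the only $\nu$-walks lead from $x_j$ to $x_{j+1}$.

In a covering walk, $M(x_1)$ would have to be used before the jump, and $M(x_{N+1})$ after it. The jump would therefore lead from some $x_j$ to some $x_i$. Only marks with index below $j$ can be used before it, and only marks with index above $i$ after it. Using $M(x_j)$ thus requires $i<j$, which is an inversion. ∎

Position $j$ is *linked to* $j'$ on track $i$ if $c_{j,i}=c_{j',i+3}$. In a simple layout, the $\lambda_i$-walks correspond exactly to these links.

**Lemma C.3.** *If there is no inversion, then the following hold.*

1. *At most two ports sit on a node. If two do, they form a link, are active and have equal colors, and their positions agree on being first and on being last.*
2. *If $j$ is linked to $j'$, then $j<j'$.*
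3. *If $j$ is not last, and on the same track $j$ is linked to $j'$ and $j+1$ to $j''$, then $j''=j'+1$.*
4. *No sequence of links, on any tracks and in either direction, joins two distinct flagged positions.*

*Proof.* (1) By simplicity, ports on the same node have different numbers. There is no $F$-walk, since it would extend to a $ZFZ$-walk from $x_2$ to $x_1$. Thus any two such ports satisfy the three conditions in the definition of $F$. Their numbers differ by exactly 3, so there cannot be a third port.

(2) There is a $\nu^-\lambda_i$-walk from $x_{j+1}$ to $x_{j'}$, so $j+1\le j'$.

(3) There is a $C_i$-walk from $x_{j'+1}$ to $x_{j''}$, and a $C_i^-$-walk back.

(4) Such positions would be joined by $J$-walks in both directions. ∎

**Reducing to Boolean Constraints.** We now give the algorithm for item (1). If $L_{\mathsf{err}}$ covers $D$, accept. Otherwise we must decide whether $L_{\mathsf{main}}$ covers $D$. By Lemma C.2, this requires $D$ to be built on a simple layout.

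Such a layout is unique and can be found in polynomial time: start at the marked node without an incoming $e_7$-edge and follow the edges. Reject if there is none. If there is one, then it has no inversion, by Lemma C.2.

An $L_{\mathsf{main}}$-walk using all marks must go from $x_1$ to $x_{N+1}$ and read $\tau_1\cdots\tau_N$. Its only freedom is the choice of one bit for each *strip*, that is, each track of each row. It uses all facts other than $V$-facts, whatever the choice.

Reject if a $V$-fact lies on a node without an active port, if an active port sits on a node without $V$-facts, or if a node with both $V$-facts has only one port. Now every node with both $V$-facts carries a link, which we call *tight*. A choice of bits gives a covering walk iff:

- (a) the three bits of each row satisfy its relation;
- (b) strips joined by a tight link have equal bits;
- (c) every active port on a node with exactly one $V$-fact tests that fact, which forces the bit of its strip.

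A *sheet* is a connected component of strips under tight links. By (b), each sheet is one Boolean variable. It is *free* if (c) applies to none of its ports, that is, if all its active ports belong to tight links.

**Lemma C.4.** *The strips of a free sheet form a picture, in which vertically adjacent positions are linked.*

*Proof.* Let $s$ be a strip of the sheet with active lower ports, occupying positions $j,\dots,j+w-1$. Each of them is linked to some position. By Lemma C.3(1), $j$ is linked to the first position $j'$ of a row. By item (3) and induction, $j+a$ is linked to $j'+a$ for all $a<w$. By item (1) again, $j'+a$ is last exactly when $a=w-1$. So $s$ is linked, column by column and with matching colors, to one strip $s^+$ of the same length. By item (2), $s^+$ lies in a later row.

If $s$ has active upper ports, then one of them forms a tight link with a strip $s'$ of the sheet, and hence $s=(s')^+$. This $s'$ is unique, since each port belongs to at most one link.

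The sheet is therefore a sequence $s_1,\dots,s_h$ with $s_{a+1}=s_a^+$. The upper ports of $s_1$ and the lower ports of $s_h$ are inactive. With Definition 5.4, this makes the sheet a picture. ∎

Call two free sheets adjacent if they have strips in a common row. A *cluster* is a connected component of free sheets under this relation.

**Lemma C.5.** *Every cluster has at most $3w_{\mathcal T}(N)$ sheets.*

*Proof.* By Lemma C.4, all rows met by the cluster have the same length $w$. Each of its sheets is a picture with at most $N$ cells, so $w\le w_{\mathcal T}(N)$.

Fix $a\in[w]$. Within each sheet, the $a$-th positions of all rows are joined by links. Adjacent sheets share a row, so this holds throughout the cluster. By Lemma C.3(4), at most one of these positions is flagged. The rows of the cluster thus contain at most $w$ flagged positions.

The top row of every sheet contains a flagged position, by Definition 5.4(3). Each row is the top row of at most three sheets. The bound follows. ∎

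**The Upper Bound.** Give all sheets that are not free their forced values. Reject if two forced values of a sheet disagree, or if a row without free sheets violates (a). The free sheets of each remaining row lie in one cluster. We can therefore solve the clusters independently by exhaustive search. By Lemma C.5, this takes time $2^{O(w_{\mathcal T}(n))}n^{O(1)}$, which proves item (1).

**The Reduction.** Let the given picture have width $w\ge3m$ and height $h\ge\ell+1$. We assume that each clause has exactly three literals, possibly repeated. We make a list of rows, each with a relation and a variable on each track.

- For each clause, add a row with its three variables and the relation of its satisfying triples.
- For each variable, add a row with that variable on all tracks and the relation $\{000,111\}$.

So far, each variable occurs at most $\ell+1\le h$ times on each track. Add $mh-\ell-m$ rows with the relation $\{0,1\}^3$, choosing their variables so that each variable occurs exactly $h$ times on each track.

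At the $a$-th occurrence of variable $v$ on track $i$, place the $a$-th row of the picture, counted from the top. At most $3m$ rows of the list contain a top row of the picture. Flag one position in each of them, all in different columns, and flag nothing else.

Take a layout for this sequence in which all nodes are distinct, except that vertically adjacent positions in each of the $3m$ copies of the picture are linked. Put both $V$-facts on the node of each link. This defines $D$ in polynomial time.

The layout is simple and has no forbidden contact. Links lead to later rows and preserve columns. Consecutive positions of a strip are linked to consecutive positions, and each column has at most one flag. Hence no language in the definition of $J$ gives an inversion. By Lemma C.2, $L_{\mathsf{err}}$ does not cover $D$.

The sheets are the $3m$ copies of the picture, and all are free. The rows with relation $\{000,111\}$ equate the three sheets of each variable, and the clause rows express $\varphi$. So (a)–(c) can be satisfied iff $\varphi$ is satisfiable. This proves item (2). ∎

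### C.2 Proof of Theorem 5.1

We use the standard encoding of computations by tiles [20]. Let $\mathcal M$ be a deterministic one-tape machine that, on input $1^w$ with marked end cells, scans its input, never leaves it, and halts. One can compute a tile set that has a picture of width $w$ iff $w\ge2$ and $\mathcal M$ accepts $1^w$. This picture is the space-time diagram of the run. It is unique, and its height is at least $w$ and equals the running time up to an additive constant. North and south colors record cell contents and the head state, while west and east colors record head moves with their direction.

Suppose that $S\subseteq\{2,3,\dots\}$ is decided on unary inputs by a machine using linear space and polynomial time. Let $\sigma(n)$ be the largest element of $S\cap[n]$, or $0$ if there is none. Let $|\varphi|$ be the encoding length of $\varphi$, which exceeds its numbers of variables and clauses. By Theorem 5.3, we can compute from the machine a path query $Q_S$ such that:

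- (i) $\mathsf{ALL}\text{-}\mathsf{Why}[Q_S]$ is decidable in time $2^{O(\sigma(n))}n^{O(1)}$;
- (ii) satisfiability of 3CNF formulas with $3|\varphi|\in S$ reduces to $\mathsf{ALL}\text{-}\mathsf{Why}[Q_S]$.

**Item (1).** Enumerate the deterministic machines as $\mathcal M_1,\mathcal M_2,\dots$. Let $\varphi_{i,a}$ be the first 3CNF formula of length at least $a$ whose satisfiability $\mathcal M_i$ does not correctly decide within $|\varphi_{i,a}|^a$ steps. It exists because P ≠ NP. Hence the function
$$r(a)=\max_{i\le a}\,(3|\varphi_{i,a}|)^a$$
is computable. Let $t(a)>r(a)$ be the running time of a machine that computes $r(a)$ and then makes $r(a)$ further steps. Put
$$a_0=2,\qquad a_{j+1}=t(a_j),\qquad S=\bigcup_{j\text{ even}}[a_j,a_{j+1}).$$
To decide whether $w\in S$, compute $a_1,a_2,\dots$ by simulation, stopping as soon as a simulation exceeds $w$ steps. This takes linear space and polynomial time in $w$. So (i) and (ii) apply.

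Suppose that $\mathsf{ALL}\text{-}\mathsf{Why}[Q_S]$ is in P. By (ii), some polynomial-time $\mathcal M_i$ is correct whenever $3|\varphi|\in S$. Take $a=a_j$ for a large even $j$, and let $\varphi=\varphi_{i,a}$. Then $a_j\le3|\varphi|<a_{j+1}$. Thus $\mathcal M_i$ correctly decides $\varphi$ within $|\varphi|^a$ steps, a contradiction.

Suppose that the problem is NP-hard. Answering the oracle calls by (i), we obtain a machine $\mathcal M_i$ and a constant $c$ such that $\mathcal M_i$ decides every sufficiently long $\varphi$ within
$$\big(2^{\sigma(|\varphi|^c)}\,|\varphi|\big)^c$$
steps. Take $a=a_j$ for a large odd $j$, and let $\varphi=\varphi_{i,a}$. Then $|\varphi|^c<a_{j+1}$, so $\sigma(|\varphi|^c)<a$. Once $a\ge\max(2c,4^c)$, the running time is at most $2^{ac}|\varphi|^c\le|\varphi|^a$, since $|\varphi|\ge a$. This is again a contradiction.

**Item (2).** If $S$ is finite, the problem is in P by (i). If $S$ is cofinite, it is NP-hard by (ii). These outcomes are exclusive when P ≠ NP.

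Given a machine $\mathcal M$, let $S$ contain those $w\ge2$ for which $\mathcal M$ halts on the empty input within $w$ steps. Let $S'$ contain the other $w\ge2$. Both sets are decidable in linear space and polynomial time.

If $\mathcal M$ never halts, then $Q_S$ is tractable and $Q_{S'}$ is NP-hard. If it halts, the roles are exchanged. Thus non-halting reduces to each of the two sets of queries, and neither is recursively enumerable.

**Item (3).** Let $\mathcal M$ accept every $1^w$ after running through a binary counter of $\lceil\sqrt w\rceil$ bits. The picture of width $w$ has height $2^{\Theta(\sqrt w)}$. Hence $w_{\mathcal T}(n)=O(\log^2n)$, and Theorem 5.3(1) gives the upper bound.

A 3CNF formula with $m$ variables has $O(m^3)$ distinct clauses. For large $m$, Theorem 5.3(2) therefore applies with the picture of width $3m$. It produces an equivalent instance in time $2^{O(\sqrt m)}$. An $n^{o(\log n)}$-time algorithm would then solve 3SAT in time $2^{o(m)}$, contradicting ETH. ∎

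## D Proofs of Section 6

### D.1 Proof of Theorem 6.1

If $L$ is finite, there are polynomially many $L$-walks, and we try all pairs. For infinite $L$, we reduce from unweighted Max-Cut, which is NP-hard [12].

**Unlabeled Walks.** Let $G$ have vertex set $[n]$ and $m$ edges. We build a digraph $H$ with nodes $z_0,\dots,z_n$ and *hubs* $a_i,b_i$ for $i\in[n]$. Each of the hubs $a_i,b_i$ has a *road* from $z_{i-1}$ and a road to $z_i$. A road is a directed path of $m+1$ edges with private inner nodes. For each edge $\{i,j\}$ of $G$ with $i<j$, add a *back edge* from $a_j$ to $b_i$.

We claim that the largest distance between the edge sets of two walks from $z_0$ to $z_n$ is
$$4n(m+1)+\operatorname{maxcut}(G).$$

Given a cut with side $U$, let one path use $a_i$ for $i\in U$ and $b_i$ for $i\notin U$. Let the other path use the remaining hubs. For each cut edge, both ends of its back edge lie on one of these paths. That path can take the back edge and retrace its own roads. The resulting walks are edge-disjoint, which gives the lower bound.

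Conversely, a walk uses each road entirely or not at all. In a pair at distance at least $4n(m+1)$, every road thus belongs to exactly one walk. Each walk needs a road out of $z_{i-1}$ and a road into $z_i$, so it has exactly one of each.

Before its first visit to $z_i$, a walk cannot take a back edge into $b_i$. It therefore uses both roads of the hub from which it first reaches $z_i$. We say that it *owns* this hub. The other walk owns the other hub.

A walk taking the back edge from $a_j$ to $b_i$ must enter $a_j$ and leave $b_i$ by roads, so it owns both. Then $a_i$ and $a_j$ have different owners. Hence all back edges used belong to the cut defined by the owners of $a_1,\dots,a_n$. This proves the claim.

**Labels.** By the pumping lemma for context-free languages, there are words with $u_1v^iu_2x^iu_3\in L$ for all $i\ge0$ and $vx\ne\varepsilon$. Renaming the factors if necessary, we may assume that $v\neq\varepsilon$.

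Put $c=|x|+1$, and replace each edge of $H$ by a path spelling $v^c$. Add a path spelling $u_1$ from $s$ to $z_0$, and a path spelling $u_2u_3$ from $z_n$ to $t$. If $x\ne\varepsilon$, attach a cycle spelling $x$ at the node between $u_2$ and $u_3$.

Every walk from $z_0$ to $z_n$ in $H$ extends to an $L$-walk from $s$ to $t$, by going around the cycle the right number of times. Every explanation consists of the two added paths, the subdivided edge set of a walk in $H$, and possibly the cycle.

If two walks have distance $d$ in $H$, the corresponding explanations have distance $c|v|d$ or $c|v|d+|x|$. Since $c|v|>|x|$, an optimal pair of explanations yields an optimal pair of walks in $H$, and hence the value $\operatorname{maxcut}(G)$. ∎
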